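\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hp}{\hat p}
\newcommand{\hs}{\hat s}
\newcommand{\hY}{\hat Y}
\newcommand{\Fr}{\mathrm F}
\newcommand{\es}{\varepsilon_{\mathrm{sc}}}

\title{Last-Iterate First-Order Stationarity\\ of Critically Damped Reverse Diffusions}
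\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang and Wang (2026) bounded the time-averaged relative Fisher divergence between the critically damped diffusion sampler and a second numerical chain. They left open a comparison with the exact reverse process. We prove such a comparison, on the whole phase space and at every individual time. First, if the velocity scores are $L$-Lipschitz, the output of the sampler with step size $h\lesssim1/L$ has Fisher divergence $O(e^{-T}F_0+dL^2h+dL^5h^2)$ from the data law, where $F_0$ is the initial divergence. No moment condition, functional inequality or regularity of a numerical reference law is needed. Second, for log-smooth data with an independent Gaussian velocity, the term of order $h$ disappears. Lower bounds show that both rates are sharp in $d$ and $h$. On uniform grids the second rate separates the kinetic sampler from the overdamped one, whose error on the same data can be of order $dh$.
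\end{abstract}

\section{Introduction}

A diffusion model turns data into noise with a Markov process and generates samples by discretizing the time reversal of that process \citep{ho2020,song2021}. In the critically damped model of \citet{dockhorn2022}, each data point carries a velocity, and only the velocity receives noise. The sampler then needs only the velocity part of the score. The noise is degenerate, however, so errors in the position directions are harder to control.

\citet{cjw2026} proposed to judge reverse diffusions by the relative Fisher divergence
\[
\F(p\,\|\,q)=\int p\,\Big|\nabla\log\frac pq\Big|^2 ,
\]
which is to relative entropy what the squared gradient norm is to an objective function. Their theorem for the kinetic sampler $\hp$ bounds a time average of $\F(\hp\,\|\,\hat q)$. Here $\hat q$ is a \emph{twin}: the same numerical chain, started from the exact initial law. The theorem also assumes a Hessian bound for $\log\hat q$. Because $\hp$ and $\hat q$ have the same discretization bias, it does not bound the divergence from the exact reverse marginals $q_t$. The authors observe numerically that the time average of $\F(\hp_t\,\|\,q_t)$ behaves well, and pose its analysis as an open problem.

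We solve this problem without averaging over time, and we determine the order of the error at the output. Table~\ref{tab} compares the statements.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Reference law & Time & Step size & Bound\\
\midrule
Chen--Jiang--Wang, Thm.~5.5 & numerical twin & average & $h\lesssim\Lambda^{-2}$ & $(\Lambda^2\KL(\hp_0\|q_0)+F_0)/T$\\
Theorem~\ref{thm:main} & exact marginals & average & $h\lesssim L^{-1}$ & $F_0/T+\tilde O(dL^5h^2)$\\
Theorem~\ref{thm:main} & data & last & $h\lesssim L^{-1}$ & $e^{-T}F_0+dL^2h+dL^5h^2$\\
Theorem~\ref{thm:product} & product data & last & $h\lesssim L^{-1}$ & $e^{-T}F_0+dL^5h^2$\\
\bottomrule
\end{tabular}
\caption{Phase-space Fisher bounds for the same integrator with exact scores. The constant $L$ bounds the Jacobian of the velocity score; $\Lambda$ bounds it at grid times and also bounds a mixed Hessian of the twin's log-density.}
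\label{tab}
\end{table}

\paragraph{Why the last iterate?}
When the target is fixed, an averaged bound is enough, since one can return a random iterate. In a reverse diffusion the target $q_t$ equals the data law only at $t=T$, and for most of a long horizon it is close to pure noise. A guarantee for the generated sample must therefore hold at the terminal time.

\subsection{Related work}

\paragraph{Convergence of diffusion samplers.}
For the kinetic model, total variation and KL bounds were proved by \citet{chen2023} and \citet{conforti2025}, and Wasserstein bounds by \citet{strasman2025}. \citet{chen2023} also showed that the KL divergence between path laws is at least of order $h$, even for Gaussian data. Second-order rates must thus exploit cancellations in the marginals. For nondegenerate noise, second-order KL bounds go back to \citet{mou2022}, and were obtained for diffusion models by \citet{jiao2025} and \citet{wu2026}. These distances do not control the score of the output.

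\paragraph{Fisher divergence as stationarity.}
This criterion was introduced for Langevin Monte Carlo by \citet{bala2022}. \citet{chewi2026} and \citet{ccrz2026} improved the complexity through the proximal sampler. Their algorithms query only the gradient of the target's log-density, so their complexities are not comparable with ours. Contraction along exact flows is studied by \citet{wibisono2025} and \citet{cjw2026}. The latter paper, which also gives an averaged $O(h)$ bound for the overdamped sampler, is the closest to ours. We know of no earlier bound on the phase-space Fisher divergence between the kinetic sampler and the exact marginals.

\paragraph{Techniques.}
Several of our tools are known. The rescaled score is a martingale along the exact reverse process, a fact central to \citet{conforti2025}. Writing a score as a conditional expectation by integration by parts is classical; see \citet{wang2014} for degenerate equations. Lemma~\ref{lem:grad} is the coupling estimate of \citet{guillin2012}, which we reprove to cover the numerical chain. The weights $(\tau^3,\tau)$ are those of \citet{herau2007}, and Lemma~\ref{lem:moment} is from \citet{chewi2022}. That conditioning on the endpoint can gain an order in $h$ is the idea of \citet{mou2022}.

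\subsection{Contributions and paper organization}

\paragraph{Comparison with the exact reverse process.}
Theorem~\ref{thm:main} bounds $\F(\hp_t\,\|\,q_t)$ at every time and on every grid of mesh $O(1/L)$. Its constants are universal, and it allows estimated scores. The proof rests on an exact identity for the relative score of the chain, and on dimension-free third-derivative bounds that we derive from Lipschitzness.

\paragraph{Sharp rates at the output.}
The worst-case output error is of order $dh$ for general phase-space data and $dh^2$ for log-smooth product data (Theorem~\ref{thm:product} and Proposition~\ref{prop:lower}). In the second case, $\tilde O(\sqrt dL^{5/2}/\epsilon)$ steps give Fisher divergence $\epsilon^2$ from the data.

\paragraph{Organization.}
Section~\ref{sec:setting} contains the model, the assumptions and the identity. Section~\ref{sec:upper} states the upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs for these three sections are in Appendices~\ref{app:setting}, \ref{app:upper} and~\ref{app:lower}.

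\section{Setting: the kinetic sampler and its relative score}\label{sec:setting}

\paragraph{Critically damped model.}
Write $z=(x,v)\in\R^{2d}$ and
\[
C=\begin{pmatrix}0&-I_d\\ I_d&2I_d\end{pmatrix},\qquad E=\begin{pmatrix}0\\ I_d\end{pmatrix}.
\]
The forward process $\dd Z_s=-CZ_s\dd s+2E\dd B_s$ has marginals $\rho_s$, where $\rho_0$ is the data law. For $0\le t<T$ put
\[
q_t=\rho_{T-t},\qquad \sigma_t=\nabla\log q_t,\qquad s_t=E^\top\sigma_t,\qquad H_t=\nabla^2\log q_t,\qquad J_t=\nabla s_t=E^\top H_t,
\]
and let $q_T=\rho_0$. The exact reverse equation is
\begin{equation}\label{eq:exact}
\dd \bar Y_t=\big(C\bar Y_t+4Es_t(\bar Y_t)\big)\dd t+2E\dd B_t .
\end{equation}

\paragraph{Integrator.}
Fix a grid $0=t_0<\dots<t_N=T$, with $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. Given approximations $\hs_k$ of $s_{t_k}$, the sampler is
\begin{equation}\label{eq:sampler}
\dd\hY_t=\big(C\hY_t+4E\hs_k(\hY_{t_k})\big)\dd t+2E\dd B_t,\qquad t\in[t_k,t_{k+1}].
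\end{equation}
Its grid values $Y_k=\hY_{t_k}$ satisfy $Y_{k+1}=\phi_k(Y_k)+\zeta_k$, where
\begin{equation}\label{eq:chain}
\phi_k(y)=e^{h_kC}y+4\int_0^{h_k}e^{uC}\dd u\,E\hs_k(y),\qquad
\zeta_k=2\int_{t_k}^{t_{k+1}}e^{(t_{k+1}-u)C}E\dd B_u .
\end{equation}
For $\hs_k=s_{t_k}$ this is the chain of \citet[Section~5]{cjw2026}. Let $\hp_t$ be the density of $\hY_t$, and put $r_t=\log(\hp_t/q_t)$ and $\F(t)=\F(\hp_t\,\|\,q_t)$. The gradient in $\F$ is taken in all $2d$ variables.

\subsection{Assumptions and the regularity they imply}

\begin{assumption}[Lipschitz velocity scores]\label{ass:lip}
The law $\rho_0$ has a positive $C^1$ density. For some $L\ge1$, the operator norm of $J_t(z)$ is at most $L$ for all $t<T$ and all $z$. Each $\hs_k$ is $C^1$ and $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Finite input errors]\label{ass:init}
The density $\hp_0$ is positive and $C^1$, and both $F_0:=\F(\hp_0\,\|\,q_0)$ and
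\[
\es^2:=\max_{k<N}\int\hp_{t_k}\Big(L^2|\hs_k-s_{t_k}|^2+\|\nabla\hs_k-\nabla s_{t_k}\|_\Fr^2\Big)
\]
are finite. With exact scores, $\es=0$.
\end{assumption}

The next assumption is used only where it is named. Its product form is the usual way of initializing the forward kinetic process.

\begin{assumption}[Log-smooth product data]\label{ass:product}
We have $\rho_0=\pi\otimes N(0,\beta I_d)$ for some $\beta>0$, where $\log\pi\in C^2$ and $\|\nabla^2\log\pi\|\le L^2$.
\end{assumption}

Assumption~\ref{ass:lip} mentions neither the position block of $H_t$ nor third derivatives, but it controls both. Define
\begin{equation}\label{eq:kappa}
\delta_t=\min\{T-t,\,1/L\},\qquad
(\kappa_t,J_*)=\begin{cases}(L/\delta_t,\ 0)&\text{in general},\\ (L^2,\ -\beta^{-1}E^\top)&\text{under Assumption~\ref{ass:product}}.\end{cases}
\end{equation}
Throughout, $\lesssim$ hides only universal constants.

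\begin{proposition}[Regularity of the exact score]\label{prop:reg}
Under Assumption~\ref{ass:lip}, in either case of \eqref{eq:kappa}, the following hold pointwise for $t<T$ and unit vectors $a\in\R^{2d}$, $b\in\R^d$:
\begin{gather}
\|H_t\|\lesssim\kappa_t,\qquad\|J_t-J_*\|\lesssim\kappa_t\delta_t,\label{eq:reg2}\\
\|\nabla_v(J_ta)\|_\Fr+\|\nabla_v(J_t^\top b)\|_\Fr+\delta_t\|\nabla_x(J_ta)\|_\Fr\lesssim\kappa_t\sqrt{\delta_t}.\label{eq:reg3}
\end{gather}
\end{proposition}

\subsection{An exact identity for the relative score}

Let $\Delta B_k=B_{t_{k+1}}-B_{t_k}$. For $t_{k+1}<T$ define the \emph{score remainder}
\begin{equation}\label{eq:R}
R_k=e^{h_kC^\top}\sigma_{t_{k+1}}(Y_{k+1})-\sigma_{t_k}(Y_k)-2\nabla\hs_k(Y_k)^\top\Delta B_k .
\end{equation}

\begin{proposition}[Relative score of the chain]\label{prop:id}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:init} hold, $h\le1/L$ and $t_n<T$. Then $\F(t_n)<\infty$, the remainders $R_0,\dots,R_{n-1}$ are square integrable, and
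\begin{equation}\label{eq:id}
\nabla r_{t_n}(Y_n)=\E\Big[e^{-t_nC^\top}\nabla r_0(Y_0)-\sum_{k<n}e^{-(t_n-t_k)C^\top}R_k\ \Big|\ Y_n\Big].
\end{equation}
\end{proposition}

\begin{remark}[Errors travel with the forward flow]
The matrices in \eqref{eq:id} decay exponentially and do not depend on the data. This is why no factor $e^{LT}$ appears below. For the exact flow, the corresponding fact follows from the semigroup representation in \citet[Lemma~F.1]{cjw2026}.
\end{remark}

\section{Stationarity of the discretized critically damped reverse}\label{sec:upper}

Let $\psi(x)=x^{-1}\log(1+x)$ for $x>0$, and $\psi(0)=1$.

\begin{theorem}[Fisher stationarity against the exact marginals]\label{thm:main}
There is a universal $c\in(0,1/3]$ such that, if Assumptions~\ref{ass:lip} and~\ref{ass:init} hold and $h\le c/L$, then for every $t\in[0,T]$,
\begin{equation}\label{eq:main}
\F(\hp_t\,\|\,q_t)\lesssim e^{-t}F_0+\es^2+dL^5h^2+dL^2h\,\psi(\delta_t/h).
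\end{equation}
In particular,
\begin{equation}\label{eq:last}
\F(\hp_T\,\|\,\rho_0)\lesssim e^{-T}F_0+\es^2+dL^2h+dL^5h^2,
\end{equation}
and for $T\ge1/L$,
\begin{equation}\label{eq:avg}
\frac1T\int_0^T\F(\hp_t\,\|\,q_t)\dd t\lesssim\frac{F_0}T+\es^2+dL^5h^2+dL^3h^2\log^2\frac1{Lh}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison of hypotheses]
\citet{cjw2026} assume Lipschitzness of $s_t$ at grid times, and Lipschitzness of the twin's velocity score at all intermediate times. We assume nothing about the twin, and ask for Lipschitzness of $s_t$ at all times. This is the same as asking that their first assumption hold on every grid with one constant, and it is the form they use in the overdamped case.
\end{remark}

At any fixed $t<T$, the discretization error in \eqref{eq:main} is $O(h^2\log(1/h))$. The term of order $h$ in \eqref{eq:last} comes from the last few steps. For product data it is absent.

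\begin{theorem}[Second-order stationarity of the output]\label{thm:product}
Under the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{ass:product}, the position marginal $\hat\pi$ of $\hp_T$ satisfies
\[
\F(\hat\pi\,\|\,\pi)\le\F(\hp_T\,\|\,\rho_0)\lesssim e^{-T}F_0+\es^2+dL^5h^2 .
\]
\end{theorem}

\begin{corollary}[Iteration complexity]\label{cor:complexity}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:product} hold with the same $L$ for every horizon, the scores are exact, and $\mathfrak m=\int|z|\rho_0<\infty$. Let $\hp_0=N(0,I_{2d})$ and $0<\epsilon\le1$. Then a uniform grid with
\[
N\lesssim\frac{\sqrt d\,L^{5/2}}{\epsilon}\log\frac{2L(d+\mathfrak m)}\epsilon
\]
steps achieves $\F(\hat\pi\,\|\,\pi)\le\F(\hp_T\,\|\,\rho_0)\le\epsilon^2$.
\end{corollary}

\begin{remark}[Where the second order comes from]
The leading part of $R_k$ is a martingale difference of size $h$. Jensen's inequality in \eqref{eq:id} would therefore give an error of order $h$ at best. This leading part is also orthogonal to the noise $\zeta_k$. Lemma~\ref{lem:smooth} shows that conditioning on the endpoint then gains another factor of $h$.
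\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section the grid is uniform, and the scores and the initialization are exact, so $F_0=\es=0$. For comparison we also consider the overdamped integrator of \citet[Section~4]{cjw2026}. If $\pi_s$ denotes the law of $\dd X_s=-X_s\dd s+\sqrt2\dd B_s$ started from $\pi$, this integrator is
\begin{equation}\label{eq:od}
\hat X_{k+1}=e^h\hat X_k+2(e^h-1)\nabla\log\pi_{T-t_k}(\hat X_k)+N\big(0,(e^{2h}-1)I_d\big),\qquad\hat X_0\sim\pi_T .
\end{equation}

\begin{proposition}[Sharpness and separation]\label{prop:lower}
There are universal $c,T_0>0$ such that the following hold for all $d\ge1$, $L\ge2$, $h\le c/L$ and $T=Nh\ge T_0$.
\begin{enumerate}
\item[(a)] For $\rho_0=N(0,I_{2d})$ we have $\F(\hp_T\,\|\,\rho_0)\ge dh^2$.
\item[(b)] Some $\rho_0$ satisfying Assumption~\ref{ass:lip} has $\F(\hp_T\,\|\,\rho_0)\gtrsim dL^2h$.
\item[(c)] There is a density $\pi$ such that $\pi\otimes N(0,I_d)$ satisfies Assumptions~\ref{ass:lip} and~\ref{ass:product} with constant $2$, while $\F(\operatorname{Law}(\hat X_N)\,\|\,\pi)\gtrsim dh$.
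\end{enumerate}
\end{proposition}

By (a), the phase-space bound of Theorem~\ref{thm:product} is sharp in $d$ and $h$. By (b), the leading term of \eqref{eq:last} is sharp in $d$, $L$ and $h$. On the data in (c), the kinetic sampler has error $O(dh^2)$ and the overdamped sampler has error $\Omega(dh)$. The examples in (b) and (c) depend on $h$, so these are worst-case statements.

\section{Conclusion}

The critically damped sampler is first-order stationary with respect to the exact reverse process at every time, including the last. For log-smooth product data, the score of its output matches the data score to order $\sqrt d\,h$ in $L^2$.

Several limitations remain. We do not know whether the factor $L^5$ or the logarithm at intermediate times is necessary. The score error $\es$ involves a derivative and is measured under the sampler's law, which is stronger than what score matching controls. The separation in Proposition~\ref{prop:lower}(c) concerns uniform grids only. Finally, as \citet{cjw2026} emphasize, a Fisher bound alone does not determine the weights of well-separated modes.

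\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et al.(2022)]{bala2022} K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem[Chen, Chewi, Rakhlin and Zhang(2026)]{ccrz2026} F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\bibitem[Chen et al.(2023)]{chen2023} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[Chen, Jiang and Wang(2026)]{cjw2026} Z. Chen, C. Jiang and Y. Wang. First-order stationarity of reverse diffusions. arXiv:2609.31612.
\bibitem[Chewi et al.(2022)]{chewi2022} S. Chewi, M. A. Erdogdu, M. Li, R. Shen and M. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{COLT}, 2022.
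\bibitem[Chewi and Wibisono(2026)]{chewi2026} S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.
\bibitem[Conforti et al.(2025)]{conforti2025} G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem[Dockhorn et al.(2022)]{dockhorn2022} T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.
\bibitem[Guillin and Wang(2012)]{guillin2012} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, 2012.
\bibitem[H\'erau(2007)]{herau2007} F. H\'erau. Short and long time behavior of the Fokker--Planck equation in a confining potential and applications. \emph{J. Funct. Anal.}, 2007.
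\bibitem[Ho et al.(2020)]{ho2020} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Jiao et al.(2025)]{jiao2025} Y. Jiao, Y. Zhou and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
\bibitem[Mou et al.(2022)]{mou2022} W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. \emph{Bernoulli}, 2022.
\bibitem[Song et al.(2021)]{song2021} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Strasman et al.(2025)]{strasman2025} S. Strasman, S. Surendran, C. Boyer, S. Le Corff, V. Lemaire and A. Ocello. Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419.
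\bibitem[Wang(2014)]{wang2014} F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Ann. Probab.}, 2014.
\bibitem[Wibisono(2025)]{wibisono2025} A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. \emph{COLT}, 2025.
\bibitem[Wu and Zhang(2026)]{wu2026} H. Wu and Z. Zhang. A unified Kullback--Leibler divergence analysis of generative diffusion models via entropy production rate. arXiv:2608.02406.
\end{thebibliography}

\appendix
\section*{Standing conventions for the appendices}

\emph{Notation.} The constants $c_0,c_1,\dots$ are positive and universal, and may change between proofs. We write $\E_k$ for conditional expectation given $Y_0$ and $(B_u)_{u\le t_k}$. Put $\|X\|_{(k)}=(\E_k|X|^2)^{1/2}$ and $\|X\|_{L^2}=(\E|X|^2)^{1/2}$, with the Frobenius norm inside when $X$ is a matrix. The variance of a vector is the sum of the variances of its components. For $p=(p_x,p_v)$ put
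\[
|p|_\tau^2=\tau^3|p_x|^2+\tau|p_v|^2 .
\]

\emph{Linear algebra.} The matrix $C-I$ has square zero and norm $2$, and $C+C^\top=4EE^\top\succeq0$. Hence, for $u\ge0$,
\begin{equation}\label{eq:decay}
\|e^{-uC}\|\le\min\{1,(1+2u)e^{-u}\}\le4e^{-3u/4}.
\end{equation}
The noise accumulated by \eqref{eq:sampler} over a time $\tau$ within a step has covariance $Q_\tau=4\int_0^\tau e^{uC}EE^\top e^{uC^\top}\dd u\succ0$. Since $e^{uC}E=e^u(-uI_d,(1+u)I_d)^\top$, we have $p^\top Q_\tau p\lesssim|p|_\tau^2$ for $\tau\le1$. The Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{eq:poincare}
\Var f(\zeta)\lesssim\E|\nabla f(\zeta)|_\tau^2,\qquad\zeta\sim N(0,Q_\tau),\quad\tau\le1 .
\end{equation}

\emph{Regularity.} For $s>0$ and $t>0$, the densities $\rho_s$ and $\hp_t$ are convolutions with nondegenerate Gaussians, so they are smooth and positive. Explicitly, $\rho_s(z)=a_s\E e^{-|w|^2/2}$, where $w=\Gamma_s^{-1/2}(z-e^{-sC}Z_0)$, $\Gamma_s=I-e^{-sC}e^{-sC^\top}$, and $a_s$ is a normalizing constant. Thus $\E[e^{|w|^2/2}\mid Z_s=z]=a_s/\rho_s(z)=e^{O(1+|z|^2)}$, and the conditional moments of $w$ grow polynomially in $z$. So do all derivatives of $\log\rho_s(z)$, locally uniformly in $s>0$, because they are polynomials in $z$ and these moments. This justifies our uses of It\^o's formula and of differentiation under expectations. All of them occur before time $T$, for processes started at a point.

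\section{Proofs for Section~\ref{sec:setting}: regularity and the identity}\label{app:setting}

\subsection{A gradient estimate}

\begin{lemma}[Kinetic gradient estimate]\label{lem:grad}
Suppose Assumption~\ref{ass:lip} holds, and let $0<\tau\le1/L$. Let $Y^y$ be one of the following processes, started from $y$ at time $t$:
\begin{enumerate}
\item[(i)] the solution of \eqref{eq:exact}, with $t'=t+\tau<T$;
\item[(ii)] the solution of \eqref{eq:sampler}, where $h\le1/L$, $t$ is a grid time, and $t'$ is the first grid time with $t'\ge t+\tau$.
\end{enumerate}
Let $f$ be bounded and $C^1$ with polynomially growing gradient, and put $\Phi(y)=\E f(Y^y_{t'})$. Then $|\nabla\Phi(y)|_\tau^2\lesssim\Var f(Y^y_{t'})$.
\end{lemma}

\begin{proof}
The flow is $C^1$ in $y$ with bounded derivative, so $\Phi$ is $C^1$. Fix $w\in\R^{2d}$ and let $A=|w_x|/\tau+|w_v|$. Let $\xi$ be the cubic polynomial on $[t,t+\tau]$ with
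\[
\xi(t)=w_x,\qquad\xi'(t)=-w_v,\qquad\xi(t+\tau)=\xi'(t+\tau)=0,
\]
extended by zero afterwards. The path $\eta=(\xi,-\xi')$ goes from $w$ to $0$ and satisfies $\eta'=C\eta+E\alpha$ with $\alpha=-\xi''+2\xi'-\xi$. By scaling, $|\eta|\lesssim A$ and $|\alpha|\lesssim A\tau^{-1}\mathbf 1_{[t,t+\tau]}$.

Let $b_u(Y)$ denote the score term of the equation, which is $s_u(Y_u)$ or $\hs_j(Y_{t_j})$. The process $Y^y+\epsilon\eta$ solves the same equation from $y+\epsilon w$, with $\dd B_u$ replaced by $\dd B_u+\omega_u\dd u$, where
\[
\omega_u=\tfrac\epsilon2\alpha_u-2\big(b_u(Y^y+\epsilon\eta)-b_u(Y^y)\big).
\]
Since $t'-t\le2/L$, we have $\int_t^{t'}|\omega_u|^2\dd u\le c_1\epsilon^2A^2/\tau$ on every path. The two processes agree at time $t'$. By Girsanov's theorem, $\Phi(y+\epsilon w)=\E[Mf(Y^y_{t'})]$ for a density $M$ with $\E M=1$ and $\E M^2\le e^{c_1\epsilon^2A^2/\tau}$. Thus
\[
|\Phi(y+\epsilon w)-\Phi(y)|^2\le\big(e^{c_1\epsilon^2A^2/\tau}-1\big)\Var f(Y^y_{t'}).
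\]
Divide by $\epsilon^2$ and let $\epsilon\to0$. Taking $w=(w_x,0)$ and then $w=(0,w_v)$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg}}

Let $\A=\partial_t+(Cz+4Es_t)\cdot\nabla+2\Delta_v$, and let $P_{t,u}$ be the transition operators of \eqref{eq:exact}. The forward Fokker--Planck equation gives, for $\ell=\log q_t$,
\[
\partial_t\ell=-\operatorname{tr}C-Cz\cdot\nabla\ell-2\Delta_v\ell-2|\nabla_v\ell|^2 .
\]
Differentiating once and twice in $z$ yields
\begin{equation}\label{eq:riccati}
\A\sigma=-C^\top\sigma,\qquad\A H=-C^\top H-HC-4J^\top J .
\end{equation}
We repeatedly use Dynkin's formula,
\begin{equation}\label{eq:dynkin}
f_t=P_{t,t'}f_{t'}-\int_t^{t'}P_{t,u}(\A f)_u\dd u,\qquad t<t'<T.
\end{equation}

\paragraph{Step 1: the Hessian in general.}
The blocks $H^{vv}$, $H^{vx}$ and $H^{xv}$ have norm at most $L$. By \eqref{eq:riccati},
\[
\A H^{xx}=-H^{xv}-H^{vx}-4H^{xv}H^{vx},\qquad
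\A H^{vx}=H^{xx}-H^{vv}-2H^{vx}-4H^{vv}H^{vx}.
\]
Hence $\|\A H^{xx}\|\le6L^2$ and $\|\A H^{vx}-H^{xx}\|\le7L^2$. The first bound gives
\begin{equation}\label{eq:Hxx}
\|P_{t,u}H^{xx}_u-H^{xx}_t\|\le6L^2(u-t).
\end{equation}
Apply \eqref{eq:dynkin} to $H^{vx}$ with $t'=t+\delta_t/2$. With \eqref{eq:Hxx}, this gives $\frac{\delta_t}2\|H_t^{xx}\|\le2L+13L^2\frac{\delta_t}2$. So $\|H_t\|\lesssim L/\delta_t$. Since also $\|J_t\|\le L$, \eqref{eq:reg2} holds in the general case.

\paragraph{Step 2: product data.}
Under Assumption~\ref{ass:product}, $\nabla^2\log\rho_0$ takes values in the compact convex set
\[
\mathcal K=\{\operatorname{diag}(M,-\beta^{-1}I_d):\|M\|\le L^2\}.
\]
Let $\nu_s$ be the density of $e^{-sC}Z_0$. The distance from $\nabla^2\log\nu_s(y)$ to $\mathcal K$ tends to zero as $s\downarrow0$, uniformly in $y$. Differentiating $\rho_s=\nu_s*N(0,\Gamma_s)$ gives
\[
\nabla^2\log\rho_s(z)=\E_\mu\nabla^2\log\nu_s+\operatorname{Cov}_\mu(\nabla\log\nu_s),\qquad
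\mu(\dd y)\propto\nu_s(y)e^{-\frac12|\Gamma_s^{-1/2}(z-y)|^2}\dd y .
\]
As $s\downarrow0$ we have $\Gamma_s\to0$, so $\mu$ is strongly log-concave with a constant tending to infinity, uniformly in $z$. The maps $\nabla\log\nu_s$ are uniformly Lipschitz. By the Poincar\'e inequality for strongly log-concave measures, the covariance term tends to zero uniformly. Therefore $\sup_z\operatorname{dist}(H_u(z),\mathcal K)\to0$ as $u\uparrow T$. In particular $J_u\to J_*$ uniformly, and $\|J_*\|\le L$.

Letting $u\uparrow T$ in \eqref{eq:Hxx} gives $\|H_t^{xx}\|\le7L^2$ for $T-t\le1/L$. Step~1 covers the other times, so $\|H_t\|\lesssim L^2$ for all $t<T$. Then $\|\A J\|\lesssim L^2$ by \eqref{eq:riccati}. Letting $t'\uparrow T$ in \eqref{eq:dynkin} gives $\|J_t-J_*\|\lesssim L^2(T-t)$. Together with $\|J_t-J_*\|\le2L$, this proves \eqref{eq:reg2}.

\paragraph{Step 3: third derivatives.}
In both cases $\kappa_t\ge L^2$, so
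\begin{equation}\label{eq:AH}
\|(\A J)_t\|\le\|(\A H)_t\|\lesssim\kappa_t .
\end{equation}
Take $t'=t+\delta_t/2$, so that $\kappa_u\le2\kappa_t$ on $[t,t']$. For a vector-valued $f$, summing Lemma~\ref{lem:grad} over components gives $\|\nabla_vP_{t,u}f\|_\Fr\lesssim(u-t)^{-1/2}\sup|f|$. By \eqref{eq:dynkin},
\[
\|\nabla_vf_t\|_\Fr\lesssim\delta_t^{-1/2}\sup_z|f_{t'}|+\delta_t^{1/2}\sup_{u\in[t,t'],\,z}|(\A f)_u| .
\]
The choices $f=(J-J_*)a$ and $f=(J-J_*)^\top b$ bound the first two terms of \eqref{eq:reg3}. The choice $f=Ha$ gives $\|\nabla_v(H_ta)\|_\Fr\lesssim\kappa_t/\sqrt{\delta_t}$. By symmetry of third derivatives, $\|\nabla(J_ta)\|_\Fr=\|\nabla_v(H_ta)\|_\Fr$, which bounds the last term.\qed

\subsection{The exact score along one numerical step}

\begin{lemma}[Second moment of the score]\label{lem:moment}
For $t<T$, $\ \int\hp_t|\sigma_t|^2\lesssim\F(t)+d\kappa_t$.
\end{lemma}

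\begin{proof}
Let $0\le\varphi\le1$ be smooth with compact support, and put $X^2=\int\hp_t\varphi^2|\sigma_t|^2$. Substitute $\sigma_t=\nabla\log\hp_t-\nabla r_t$ in one factor and integrate by parts. This gives
\[
X^2\le2d\sup\|H_t\|+X\big(2\sup|\nabla\varphi|+\sqrt{\F(t)}\big).
\]
Solve for $X$, let $\varphi\uparrow1$ with $\sup|\nabla\varphi|\to0$, and use \eqref{eq:reg2}.
\end{proof}

Fix a step with $t_{k+1}<T$ and $h_k\le1/L$. For $0\le\tau\le h_k$ and $u=t_k+\tau$, define
\[
W_\tau=B_u-B_{t_k},\quad\gamma_\tau=e^{\tau C^\top}\sigma_u(\hY_u),\quad G_\tau=J_u(\hY_u)e^{\tau C},\quad m_\tau=\hs_k(Y_k)-s_u(\hY_u),
\]
and set
\[
\chi_k=h_k|\sigma_{t_k}(Y_k)|+|(\hs_k-s_{t_k})(Y_k)| .
\]
Note that $\|G_\tau\|\lesssim L$. Along the sampler, It\^o's formula reads
\begin{equation}\label{eq:ito}
\dd f_u(\hY_u)=(\A f+4m_\tau\cdot\nabla_vf)\dd\tau+2\nabla_vf\cdot\dd W_\tau .
\end{equation}
Together with \eqref{eq:riccati}, it gives
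\begin{equation}\label{eq:gamma}
\dd\gamma_\tau=G_\tau^\top(2\dd W_\tau+4m_\tau\dd\tau).
\end{equation}

\begin{lemma}[Score increment]\label{lem:increment}
For $0\le\tau\le h_k$,
\begin{gather}
|m_\tau+E^\top(\gamma_\tau-\gamma_0)|\lesssim\chi_k+h_k|\gamma_\tau-\gamma_0|,\label{eq:m1}\\
\|\gamma_\tau-\gamma_0\|_{(k)}+\|m_\tau\|_{(k)}\lesssim L\sqrt{dh_k}+\chi_k .\label{eq:m2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from
\[
m_\tau+E^\top(\gamma_\tau-\gamma_0)=(\hs_k-s_{t_k})(Y_k)+E^\top(I-e^{-\tau C^\top})\gamma_\tau .
\]
It implies $|m_\tau|\lesssim\chi_k+|\gamma_\tau-\gamma_0|$. By \eqref{eq:gamma},
\[
\|\gamma_\tau-\gamma_0\|_{(k)}\lesssim L\sqrt{dh_k}+L\int_0^\tau\big(\chi_k+\|\gamma_u-\gamma_0\|_{(k)}\big)\dd u .
\]
Gronwall's inequality and $Lh_k\le1$ give \eqref{eq:m2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}

Suppose $\F(t_k)<\infty$, which is true for $k=0$. By Lemma~\ref{lem:moment}, both $\nabla\log\hp_{t_k}(Y_k)$ and $\chi_k$ are in $L^2$. By \eqref{eq:m2}, so is $R_k=\gamma_{h_k}-\gamma_0-2\nabla\hs_k(Y_k)^\top\Delta B_k$.

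Let $\Xi=\E[\zeta_k\Delta B_k^\top]=2\int_0^{h_k}e^{uC}E\dd u$. By \eqref{eq:chain}, $\nabla\phi_k=e^{h_kC}+2\Xi\nabla\hs_k$. Take $f\in C_c^\infty$ and put $\Phi(y)=\E f(\phi_k(y)+\zeta_k)$. Gaussian integration by parts gives $\E_k[f(Y_{k+1})\Delta B_k]=\Xi^\top\E_k\nabla f(Y_{k+1})$. Hence
\[
\nabla\Phi(Y_k)=e^{h_kC^\top}\E_k\nabla f(Y_{k+1})+2\nabla\hs_k(Y_k)^\top\E_k[f(Y_{k+1})\Delta B_k].
\]
Since $\Phi$ and $\nabla\Phi$ are bounded and $\nabla\hp_{t_k}\in L^1$, we have $\E\nabla\Phi(Y_k)=-\E[f(Y_{k+1})\nabla\log\hp_{t_k}(Y_k)]$. Likewise, $\E\nabla f(Y_{k+1})=-\E[f(Y_{k+1})\nabla\log\hp_{t_{k+1}}(Y_{k+1})]$. As $f$ is arbitrary,
\[
e^{h_kC^\top}\nabla\log\hp_{t_{k+1}}(Y_{k+1})=\E\big[\nabla\log\hp_{t_k}(Y_k)+2\nabla\hs_k(Y_k)^\top\Delta B_k\mid Y_{k+1}\big].
\]
Subtracting $e^{h_kC^\top}\sigma_{t_{k+1}}(Y_{k+1})$ gives
\[
\nabla r_{t_{k+1}}(Y_{k+1})=e^{-h_kC^\top}\E\big[\nabla r_{t_k}(Y_k)-R_k\mid Y_{k+1}\big].
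\]
In particular $\F(t_{k+1})<\infty$, so the argument can be repeated. If $X$ is determined by the past up to time $t_{k+1}\le t_n$, the Markov property gives $\E[\E[X\mid Y_{k+1}]\mid Y_n]=\E[X\mid Y_n]$. Iterating the last display therefore proves \eqref{eq:id}.\qed

\section{Proofs for Section~\ref{sec:upper}: the upper bounds}\label{app:upper}

Assumptions~\ref{ass:lip} and~\ref{ass:init} hold throughout this appendix, and $h\le1/L$. We first split each remainder into a bias, a small centered part, and a leading part orthogonal to the noise. We then show that conditioning reduces the leading parts. Finally, we sum the estimates in \eqref{eq:id}.

With either choice in \eqref{eq:kappa}, abbreviate $\delta_k=\delta_{t_k}$, $\kappa_k=\kappa_{t_k}$ and $\theta_k=\kappa_k\sqrt{\delta_k}$. Since $h_k\le\delta_k\le1/L$,
\begin{equation}\label{eq:rel}
L^2\le\kappa_k\le L/\delta_k,\qquad\kappa_k\sqrt{h_k}\le\theta_k\le L/\sqrt{\delta_k},\qquad L\theta_k\sqrt{h_k}\le\kappa_k .
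\end{equation}

\subsection{One-step remainder}

\begin{lemma}[Decomposition of the remainder]\label{lem:local}
Let $t_{k+1}<T$. Then $R_k=R_k^0+R_k^1+R_k^2$, where $R_k^0$ is a function of $Y_k$, the other two terms are determined by the past up to time $t_{k+1}$, and
\[
\E_kR_k^1=\E_kR_k^2=0,\qquad\E_k[R_k^2\zeta_k^\top]=0 .
\]
Moreover,
\begin{align*}
|R_k^0|&\lesssim Lh_k\big(\sqrt d\,\theta_kh_k+\chi_k\big),\\
\|R_k^1\|_{(k)}&\lesssim\sqrt d\,\kappa_kh_k^{3/2}+Lh_k\chi_k+\sqrt{h_k}\,\|(\nabla\hs_k-J_{t_k})(Y_k)\|_\Fr,\\
\|R_k^2\|_{(k)}&\lesssim\sqrt d\,\theta_kh_k .
\end{align*}
\end{lemma}

\begin{proof}
We condition on the past up to time $t_k$, and drop the index $k$ from $\delta,\kappa,\theta,\chi$.

\emph{Step 1: variation of the Jacobian.} We claim that $G_\tau-G_0=M_\tau+D_\tau$ for adapted processes $M,D$ with $\E_kM_\tau=0$, and that for every unit vector $a$,
\begin{equation}\label{eq:MD}
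\|M_\tau\|_{(k)}\lesssim\theta\sqrt{dh_k},\qquad
\|D_\tau\|_{(k)}\lesssim\sqrt d\,\kappa h_k+L\sqrt{h_k}\,\chi,\qquad
\Var_k(G_\tau a)\lesssim\theta^2h_k .
\end{equation}

Suppose first that $\delta\le2h_k$. The function $u\mapsto\kappa_u\delta_u$ is nonincreasing, so \eqref{eq:reg2} gives $\|G_\tau-G_0\|\lesssim\kappa\delta+Lh_k\lesssim\kappa h_k$. The claim then holds with $M=0$.

Suppose now that $\delta>2h_k$. Throughout the step, $\delta/2\le\delta_u\le\delta$ and $\kappa_u\le2\kappa$. Apply \eqref{eq:ito} to $G$, and let $M$ and $D$ be the martingale and drift parts:
\[
\dd M_\tau=2\sum_j(\partial_{v_j}J)e^{\tau C}\dd W^j_\tau,\qquad
\dd D_\tau=\big(\A J+JC+4(m_\tau\cdot\nabla_v)J\big)e^{\tau C}\dd\tau .
\]
For a fixed $b\in\R^d$, symmetry of third derivatives and \eqref{eq:reg3} give
\[
\|(b\cdot\nabla_v)J\|_\Fr=\|\nabla_v(J^\top b)\|_\Fr\lesssim\theta|b| .
\]
This proves the bound on $M$. With \eqref{eq:AH} and \eqref{eq:m2}, it also gives
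\[
\|D_\tau\|_{(k)}\lesssim h_k\big(\sqrt d\,\kappa+\theta L\sqrt{dh_k}+\theta\chi\big),
\]
which reduces to the claimed bound by \eqref{eq:rel}. Finally, $\hY_{t_k+\tau}$ is conditionally Gaussian with covariance $Q_\tau$. By \eqref{eq:poincare} and \eqref{eq:reg3}, $\Var_k(G_\tau a)\lesssim h_k^3\theta^2/\delta^2+h_k\theta^2\lesssim h_k\theta^2$.

\emph{Step 2: the decomposition.} By \eqref{eq:gamma},
\begin{equation}\label{eq:varrho}
\varrho_\tau:=\gamma_\tau-\gamma_0-2G_0^\top W_\tau
=2\int_0^\tau M_u^\top\dd W_u+2\int_0^\tau D_u^\top\dd W_u+4\int_0^\tau G_u^\top m_u\dd u .
\end{equation}
By \eqref{eq:MD}, the first integral has conditional $L^2$ norm $\lesssim\sqrt d\,\theta h_k$. By \eqref{eq:MD}, \eqref{eq:m2} and $L^2\le\kappa$, each of the other two has norm $\lesssim\sqrt d\,\kappa h_k^{3/2}+Lh_k\chi$. In particular,
\begin{equation}\label{eq:varrho2}
\|\varrho_\tau\|_{(k)}\lesssim\sqrt d\,\theta h_k+\chi .
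\end{equation}
We have $R_k=\varrho_{h_k}-2(\nabla\hs_k-J_{t_k})(Y_k)^\top\Delta B_k$. Set
\[
R_k^2=2\int_0^{h_k}M_u^\top\dd W_u,\qquad R_k^0=4\int_0^{h_k}\E_k[G_u^\top m_u]\dd u,\qquad R_k^1=R_k-R_k^0-R_k^2 .
\]
Then $R_k^1$ and $R_k^2$ are centered and satisfy the stated bounds. The noise $\zeta_k$ is a stochastic integral with deterministic integrand, and $\E_kM_u=0$. It\^o's isometry therefore gives $\E_k[R_k^2\zeta_k^\top]=0$.

\emph{Step 3: the bias.} Let $S=E^\top G_0^\top$, so that $\|S\|_\Fr\le L\sqrt d$. By \eqref{eq:m1}, \eqref{eq:m2}, \eqref{eq:varrho2} and $L\sqrt{h_k}\le\theta$,
\[
\|m_\tau+2SW_\tau\|_{(k)}\lesssim\sqrt d\,\theta h_k+\chi .
\]
For a unit vector $a$, the identity $\E_kW_\tau=0$ gives
\[
a\cdot\E_k[G_\tau^\top m_\tau]=\E_k\big[G_\tau a\cdot(m_\tau+2SW_\tau)\big]-2\E_k\big[(G_\tau a-\E_kG_\tau a)\cdot SW_\tau\big].
\]
The first term is $\lesssim L(\sqrt d\,\theta h_k+\chi)$ in absolute value. By Cauchy--Schwarz and \eqref{eq:MD}, the second is $\lesssim\theta\sqrt{h_k}\cdot L\sqrt{dh_k}$. Take the supremum over $a$ and integrate in $\tau$.
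\end{proof}

\subsection{Conditioning on the endpoint}

\begin{lemma}[Remainders orthogonal to the noise]\label{lem:smooth}
Fix $n$ and put $\lambda_k=\min\{t_n-t_k,1/L\}$. For $k<n$, let $\xi_k$ be a square-integrable random vector determined by the past up to time $t_{k+1}$. Suppose $\E_k\xi_k=0$ and $\E_k[\xi_k\zeta_k^\top]=0$. Then
\[
\Big\|\E\Big[\sum_{k<n}\xi_k\,\Big|\,Y_n\Big]\Big\|_{L^2}^2\lesssim\sum_{k<n}\frac{h_k}{\lambda_k}\|\xi_k\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
By summing over components, we may assume that the $\xi_k$ are scalar. Note that $h_k\le\lambda_k\le1$ and $\lambda_k-h_k\le\lambda_{k+1}\le\lambda_k$. The terms with $h_k>\lambda_k/2$ satisfy the bound by Jensen's inequality and orthogonality of martingale differences. We may therefore assume that $\xi_k=0$ unless $h_k\le\lambda_k/2$.

Take $f\in C_c^\infty$ with $\E f(Y_n)^2\le1$. Let $f_k(y)=\E[f(Y_n)\mid Y_k=y]$, which is bounded and $C^1$ with bounded gradient. Define
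\[
p_k=\nabla f_k(Y_k),\qquad\bar p_k=\E_kp_{k+1},\qquad a_k=\E|p_k|^2_{\lambda_k},\qquad e_k=\E|p_{k+1}-\bar p_k|^2_{\lambda_{k+1}} .
\]

\emph{Step 1: $\sum_{k<n}(h_k/\lambda_k)a_k\lesssim1$.} Let $v_j=\E(f_{j+1}(Y_{j+1})-f_j(Y_j))^2$, so that $\sum_jv_j\le1$. Let $t_l\le t_n$ be the first grid time with $t_l\ge t_k+\lambda_k/2$. Lemma~\ref{lem:grad}, applied to $f_l$ with $\tau=\lambda_k/2$, gives
\[
a_k\lesssim\sum_{j\ge k:\ t_j-t_k<\lambda_k/2}v_j .
\]
Fix $j<n$. If $v_j$ appears in the sum for $k$, then $\lambda_j\le\lambda_k\le\lambda_j+t_j-t_k<\lambda_j+\lambda_k/2$, and hence $t_j-t_k<\lambda_j$. The steps $k<j$ with this property have total length less than $\lambda_j$, so their weights $h_k/\lambda_k$ sum to at most $1$. The index $k=j$ adds at most $1$. Exchanging the two sums proves the claim.

\emph{Step 2: $\sum_{k<n}e_k\lesssim1$.} The chain rule gives $p_k=\nabla\phi_k(Y_k)^\top\bar p_k$. By \eqref{eq:chain}, the position rows of $\nabla\phi_k-I$ have operator norm $\lesssim h_k+Lh_k^2\lesssim h_k$, and the velocity rows have norm $\lesssim Lh_k$. Since $L\lambda_k\le1$,
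\[
|p_k-\bar p_k|_{\lambda_k}\le\sqrt{\lambda_k}\,|p_k-\bar p_k|\lesssim\sqrt{\lambda_k}\,h_k\big(|\bar p_{k,x}|+L|\bar p_{k,v}|\big)\lesssim\frac{h_k}{\lambda_k}|\bar p_k|_{\lambda_k}.
\]
Consequently,
\[
|\bar p_k|^2_{\lambda_{k+1}}\ge\Big(1-\frac{h_k}{\lambda_k}\Big)^3\Big(1+c_1\frac{h_k}{\lambda_k}\Big)^{-2}|p_k|^2_{\lambda_k}\ge\Big(1-c_2\frac{h_k}{\lambda_k}\Big)|p_k|^2_{\lambda_k}.
\]
It follows that
\[
e_k=a_{k+1}-\E|\bar p_k|^2_{\lambda_{k+1}}\le a_{k+1}-a_k+c_2\frac{h_k}{\lambda_k}a_k .
\]
Sum over $k$, use $a_n=0$ (because $\lambda_n=0$), and apply Step~1.

\emph{Step 3: duality.} Let $U_k=f_{k+1}(Y_{k+1})-f_k(Y_k)-\bar p_k\cdot\zeta_k$. The Markov property and the two orthogonality conditions give $\E[f(Y_n)\xi_k]=\E[U_k\xi_k]$. Given $Y_k$, the variable $U_k$ is a centered function of $\zeta_k$ with gradient $p_{k+1}-\bar p_k$. If $h_k\le\lambda_k/2$, then $\lambda_{k+1}\ge\lambda_k/2\ge h_k$, and \eqref{eq:poincare} gives
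\[
\E U_k^2\lesssim\E|p_{k+1}-\bar p_k|_{h_k}^2\le\frac{2h_k}{\lambda_k}e_k .
\]
By Cauchy--Schwarz and Step~2, $|\E[f(Y_n)\sum_k\xi_k]|^2\lesssim\sum_k(h_k/\lambda_k)\|\xi_k\|_{L^2}^2$. Since $C_c^\infty$ is dense in $L^2(\hp_{t_n})$, taking the supremum over $f$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $0<t<T$. Keep the grid points below $t$ and append $t_n:=t$. On $[0,t]$, the process $\hY$ is the sampler for this truncated grid, whose mesh is at most $h$. So all the previous results apply. With $\lambda_k$ as in Lemma~\ref{lem:smooth}, put
\[
w_k=e^{-3(t-t_k)/4},\qquad\mathcal E(t)=\sum_{k<n}w_k^2h_k^3\kappa_k^2\frac{\delta_k}{\lambda_k},\qquad A=\sqrt d\,L^{5/2}h+\es .
\]
We will use that $\sum_{k<n}h_kg(t-t_k)\le\int_0^\infty g$ for every nonincreasing $g\ge0$. Steps~1--3 are valid for either choice in \eqref{eq:kappa}.

\paragraph{Step 1: summing the remainders.}
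Lemma~\ref{lem:moment} gives $\|\chi_k\|_{L^2}\lesssim h\sqrt{\F(t_k)}+h\sqrt{d\kappa_k}+\es/L$. Define
\[
b_k=h_k\Big(L^2h\sqrt{d/\delta_k}+\es+Lh\sqrt{\F(t_k)}\Big).
\]
By Lemma~\ref{lem:local} and \eqref{eq:rel},
\[
\|R_k^0\|_{L^2}\lesssim b_k,\qquad\|R_k^1\|_{L^2}^2\lesssim dh_k^3\kappa_k^2+b_k^2+h_k\es^2,\qquad\|R_k^2\|_{L^2}^2\lesssim dh_k^2\kappa_k^2\delta_k .
\]
Insert the decomposition into \eqref{eq:id} and use \eqref{eq:decay}. We sum the $R_k^0$ by the triangle inequality, the $R_k^1$ by orthogonality, and the $R_k^2$ by Lemma~\ref{lem:smooth}. Since $\lambda_k\le\delta_k$ and $(\sum w_k^2b_k^2)^{1/2}\le\sum w_kb_k$, the result is
\[
\sqrt{\F(t)}\lesssim e^{-3t/4}\sqrt{F_0}+\es+\sqrt{d\mathcal E(t)}+\sum_{k<n}w_kb_k .
\]
Also $\delta_k^{-1/2}\le\sqrt L+(t-t_k)^{-1/2}$, so $\sum w_kh_k\delta_k^{-1/2}\lesssim\sqrt L$. Hence, for some $c_1\ge1$,
\begin{equation}\label{eq:master}
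\sqrt{\F(t)}\le c_1\Big(e^{-t/2}\sqrt{F_0}+A+\sqrt{d\mathcal E(t)}+Lh\sum_{k<n}w_kh_k\sqrt{\F(t_k)}\Big).
\end{equation}

\paragraph{Step 2: the size of $\mathcal E(t)$.}
By \eqref{eq:rel}, $\mathcal E(t)\le L^2\sum w_k^2h_k^3/(\delta_k\lambda_k)$. The indices with $t-t_k\ge1/L$ have $\delta_k=\lambda_k=1/L$ and contribute at most $L^4h^2$. For the others, $\lambda_k=t-t_k$, $h_k\le\min\{h,\lambda_k\}$ and $\delta_k\ge\max\{\lambda_k,\delta_t\}$. Thus
\[
\frac{h_k}{\lambda_k}\le\frac{2h}{\lambda_k+h},\qquad\frac{h_k}{\delta_k}\le\frac{3h}{\lambda_k+\delta_t+h},
\]
and therefore
\begin{equation}\label{eq:Ebound}
\mathcal E(t)\le L^4h^2+\int_0^\infty\frac{6L^2h^2\dd x}{(x+h)(x+\delta_t+h)}=L^4h^2+6L^2h\,\psi(\delta_t/h).
\end{equation}

\paragraph{Step 3: closing the recursion.}
Let $A'=A+L\sqrt{dh}$. Since $\psi\le1$, we have $\sqrt{d\mathcal E(t)}\le3A'$. Assume $Lh\le1/(8c_1)$. We claim that, at all grid times before $T$,
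\[
\sqrt{\F(t_k)}\le8c_1\big(e^{-t_k/2}\sqrt{F_0}+A'\big).
\]
This holds for $k=0$. Suppose it holds for all $k<n$. Since $\sum w_kh_ke^{-t_k/2}\le4e^{-t/2}$ and $\sum w_kh_k\le4$,
\begin{equation}\label{eq:feedback}
Lh\sum_{k<n}w_kh_k\sqrt{\F(t_k)}\le32c_1Lh\big(e^{-t/2}\sqrt{F_0}+A'\big).
\end{equation}
The factor $32c_1Lh$ is at most $4$, so \eqref{eq:master} gives the claim at $t_n$. This completes the induction, and \eqref{eq:feedback} holds for every $t<T$. Insert it into \eqref{eq:master} once more and use $LhA'\lesssim A$. We obtain
\begin{equation}\label{eq:final}
\F(t)\lesssim e^{-t}F_0+\es^2+dL^5h^2+d\mathcal E(t),\qquad0<t<T.
\end{equation}
With \eqref{eq:Ebound}, this is \eqref{eq:main} for $t<T$.

\paragraph{Step 4: the terminal time and the average.}
Since $\rho_0$ is a positive $C^1$ density and $\Gamma_s\to0$, we have $\rho_s\to\rho_0$ in $C^1_{\mathrm{loc}}$. Indeed, after splitting $\rho_0$ by a smooth cutoff, the compactly supported part converges in $C^1$, and the distant part contributes only Gaussian tails. So $\sigma_t\to\nabla\log\rho_0$ locally uniformly as $t\uparrow T$. For a smooth compactly supported vector field $\varphi$, integration by parts gives
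\[
\big|\E(\nabla\cdot\varphi+\varphi\cdot\sigma_t)(\hY_t)\big|=\big|\E(\varphi\cdot\nabla r_t)(\hY_t)\big|\le\sqrt{\F(t)}\,\|\varphi(\hY_t)\|_{L^2}.
\]
Let $t\uparrow T$, using continuity of the paths, and then take the supremum over $\varphi$. This gives
\begin{equation}\label{eq:lsc}
\F(T)\le\liminf_{t\uparrow T}\F(t),
\end{equation}
which proves \eqref{eq:main} at $t=T$, that is, \eqref{eq:last}. Finally, for $T\ge1/L$,
\[
\frac1T\int_0^Th\,\psi(\delta_t/h)\dd t\le h\,\psi\Big(\frac1{Lh}\Big)+\frac{h^2}T\int_0^{1/(Lh)}\psi(x)\dd x\lesssim Lh^2\log^2\frac1{Lh}.
\]
Integrating \eqref{eq:main} now gives \eqref{eq:avg}.\qed

\subsection{Proofs of Theorem~\ref{thm:product} and Corollary~\ref{cor:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Use \eqref{eq:final} with $\kappa_k=L^2$. For $t_{N-1}<t<T$, the sum $\mathcal E(t)$ has $N$ terms. In each of them, $\delta_k/\lambda_k\to1$ as $t\uparrow T$. Hence
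\[
\lim_{t\uparrow T}\mathcal E(t)=L^4\sum_{k<N}e^{-3(T-t_k)/2}h_k^3\le L^4h^2,
\]
and \eqref{eq:lsc} gives the phase-space bound. Since $\rho_0$ is a product, $\nabla\log(\hat\pi/\pi)$ is the conditional expectation of $\nabla_xr_T$ given the position, under $\hp_T$. Jensen's inequality gives $\F(\hat\pi\,\|\,\pi)\le\F(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
By \eqref{eq:reg2}, $\sigma_0$ is $O(L^2)$-Lipschitz. By \eqref{eq:decay} and $\Gamma_T\preceq I$, the first moment of $q_0$ is at most $\mathfrak m+\sqrt{2d}$. Hence $\nabla q_0\in L^1$ and $\int q_0\sigma_0=0$. It follows that $|\sigma_0(z)|\lesssim L^2(|z|+\mathfrak m+\sqrt d)$, so $F_0\lesssim L^4(d+\mathfrak m^2)$. Apply Theorem~\ref{thm:product} with $T=\log(c_1L^4(d+\mathfrak m^2)/\epsilon^2)$ and $N=\lceil c_1T\sqrt dL^{5/2}/\epsilon\rceil$, for a large enough $c_1$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}: the lower bounds}\label{app:lower}

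All examples are $d$-fold products. The samplers act on the factors independently and $\F$ is additive, so it suffices to treat $d=1$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Here $s_t(z)=-v$, and $Y_k\sim N(0,\Sigma_k)$ with $\Sigma_0=I$ and $\Sigma_{k+1}=M\Sigma_kM^\top+Q_h$. Put $\Pi=EE^\top$. Since $C-4\Pi=-C^\top$,
\[
M=I-hC^\top-\tfrac{h^2}2CC^\top+O(h^3),\qquad Q_h=4h\Pi+2h^2(C\Pi+\Pi C^\top)+O(h^3).
\]
Multiplying out gives
\[
MM^\top+Q_h=I+h^2\begin{pmatrix}0&2\\2&8\end{pmatrix}+O(h^3),\qquad
M\Pi M^\top=\Pi-h\begin{pmatrix}0&1\\1&4\end{pmatrix}+O(h^2).
\]
Thus $I+2h\Pi$ is a fixed point of the recursion up to $O(h^3)$.

By \eqref{eq:decay}, the norm $z\mapsto\sup_{u\ge0}e^{3u/4}|e^{-uC^\top}z|$ is equivalent to the Euclidean norm. In this norm, $M=e^{-hC^\top}+O(h^2)$ contracts by $e^{-h/2}$ for small $h$. So $\|M^k\|\lesssim e^{-kh/2}$, and
\begin{equation}\label{eq:Sigma}
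\Sigma_N=I+2h\Pi+O(he^{-T}+h^2).
\end{equation}
Therefore $\F(\hp_T\,\|\,\rho_0)=\operatorname{tr}\big((\Sigma_N-I)^2\Sigma_N^{-1}\big)=4h^2\big(1+O(e^{-T}+h)\big)$, which proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
\emph{The example.} Let $K\ge1$ be a universal constant, to be chosen at the end; no implicit constant depends on it before then. Put $\omega=\sqrt{K/h}$ and $\alpha=L/(8\omega^2)\le1/8$. Let $g$ be the standard Gaussian density on $\R^2$. For $|\xi|=\omega$, take $\rho_0(z)\propto g(z)(1+\alpha\cos(\xi\cdot z))$. Taking Fourier transforms shows that
\[
\rho_s(z)\propto g(z)\big(1+\alpha a_s\cos(\xi_s\cdot z)\big),\qquad\xi_s=e^{-sC}\xi,\quad a_s=e^{-(\omega^2-|\xi_s|^2)/2}.
\]
By \eqref{eq:decay}, $|\xi_s|$ is nonincreasing. Hence
\begin{equation}\label{eq:exLip}
\|\nabla^2\log\rho_s\|\le1+4\alpha\omega^2\le L\qquad\text{for all }s\ge0 .
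\end{equation}
Now choose $\xi=(0,\omega)$. Then $|\xi_s|^2=\omega^2e^{-2s}(1-2s+2s^2)$, so $a_s^2\le e^{-c_0\omega^2\min\{s,1\}}$.

\emph{Comparison with Gaussian data.} Let $P$ be the path law of the sampler, and let $P^0$ be the path law in (a). At forward time $s$, their velocity scores differ by at most $2\alpha a_s|\xi_s|$. By monotonicity,
\[
\sum_{j=1}^Nh\,a_{jh}^2|\xi_{jh}|^2\le\int_0^\infty a_s^2|\xi_s|^2\dd s\lesssim1+\omega^2e^{-c_0\omega^2}\lesssim1 .
\]
Also $|q_0/g-1|\lesssim\alpha$. Girsanov's theorem thus gives $\chi^2(P\,\|\,P^0)\lesssim\alpha^2$, and so
\begin{equation}\label{eq:chi}
|\E_PX-\E_{P^0}X|\lesssim\alpha\|X\|_{L^2(P^0)}.
\end{equation}

Let $V$ be the output velocity. Under $P^0$ it is a centered Gaussian with variance in $[1/2,2]$, by \eqref{eq:Sigma}. Under either law, $V$ given $Y_{N-1}$ is Gaussian, with the same variance $(Q_h)_{vv}\ge4h$. The two conditional means differ by $O(h\alpha\omega)$. Conditioning on $Y_{N-1}$ and applying \eqref{eq:chi} gives
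\[
|\E_Pe^{i\omega V}-\E_{P^0}e^{i\omega V}|\lesssim e^{-2K}(\alpha+K\alpha).
\]
The same conditioning gives $|\E_Pe^{2i\omega V}|\le e^{-8K}$. Applying \eqref{eq:chi} also to $X=V\sin\omega V$, we obtain
\begin{gather*}
|\E_P\cos\omega V|\lesssim(1+K)e^{-2K}\alpha+e^{-\omega^2/4},\\
|\E_P[V\sin\omega V]|\lesssim\alpha+\omega e^{-\omega^2/4},\qquad\E_P\sin^2\omega V\ge\tfrac13 .
\end{gather*}

\emph{Testing the relative score.} Integration by parts and $1/\alpha\le4\omega^2$ give
\begin{align*}
\E_P[\sin(\omega V)\,\partial_vr_T(\hY_T)]
&=\alpha\omega\,\E_P\frac{\sin^2\omega V}{1+\alpha\cos\omega V}-\omega\,\E_P\cos\omega V+\E_P[V\sin\omega V]\\
&\ge\alpha\omega\Big[\frac14-c_1\big((1+K)e^{-2K}+\omega^{-1}+\omega^2e^{-\omega^2/4}\big)\Big].
\end{align*}
Since $\omega^2\ge K$, a large universal $K$ makes the bracket at least $1/8$. By Cauchy--Schwarz, $\F(\hp_T\,\|\,\rho_0)\ge(\alpha\omega/8)^2=L^2h/(4096K)$.
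\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Use the construction in (b) with $L=2$ and $\xi=(\omega,0)$. Then $\rho_0=\pi\otimes N(0,1)$ with $\pi(x)\propto e^{-x^2/2}(1+\alpha\cos\omega x)$. Both assumptions hold by \eqref{eq:exLip}.

The overdamped marginals $\pi_s$ have the same form as in (b), now with the scalar frequency $\xi_s=\omega e^{-s}$. The chain \eqref{eq:od} is a frozen-score SDE observed on the grid, so \eqref{eq:chi} holds for it by the same computation. For standard Gaussian data, its variance follows the recursion $u\mapsto(2-e^h)^2u+e^{2h}-1$ from $u=1$. It therefore stays between $1$ and the fixed point $(e^h+1)/(3-e^h)\le2$. The last step has conditional variance $e^{2h}-1\ge2h$, and the two conditional means again differ by $O(h\alpha\omega)$.

The remaining estimates in (b) thus hold with $\hat X_N$ in place of $V$, and with $e^{-K}$ and $e^{-4K}$ in place of $e^{-2K}$ and $e^{-8K}$. For a large universal $K$, they give $\F(\operatorname{Law}(\hat X_N)\,\|\,\pi)\ge(\alpha\omega/8)^2\gtrsim h$.
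\end{proof}

\end{document}
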